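# Partial rankings that admit weakly continuous predictive distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which patterns of tied failures are compatible with predictions that depend continuously on the observed failure times. Among Markov survival processes with ties, only the harmonic process has this property. We show that the restriction comes mostly from the exponential holding times. Among exchangeable processes whose untied samples have positive continuous densities, a splitting rule that produces ties can be given failure times with weakly continuous predictions if and only if it has no erosion and its dislocation measure has support $[0,u^*]$. The predictions can then be made infinitely differentiable, keeping exponential marginals and changing the law of a sample of given size arbitrarily little. The gamma, power and beta-splitting rules all qualify. We also settle the question for every unordered exchangeable partition with proper frequencies.

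## 1 Introduction

### 1.1 Background

Dempsey and McCullagh (2014a) build a Markov survival process in two stages. A splitting rule generates a partial ranking, which says which particles fail together and in what order. Exponential holding times then place the blocks on the time axis. They prove that the predictive distributions are weakly continuous in the data only for the harmonic process and its iid limit, and they recommend the harmonic process when ties may be due to rounding.

This paper asks which stage is responsible for the discontinuity. Suppose that the ranking of the gamma process, say, is kept exactly, for every sample size. Can failure times be attached to it, exchangeably and consistently, so that predictions become continuous? Theorem 2.1 gives a necessary and sufficient condition on the splitting rule, and Theorem 2.2 does the same for unordered partitions.

The closest earlier results are uniqueness theorems. The harmonic process is a homogeneous case of the beta process of Hjort (1990), and Dempsey and McCullagh (2014b) extend its characterization to a class of branching models. Lo (1991) and Walker and Muliere (1999) characterize the Dirichlet process and a neutral to the right prior by the form of their predictions. Within a family of stick-breaking priors, Hjort (2026) finds that only the Dirichlet process has predictive weights that are unaffected by ties. Each of these results fixes either the form of the prediction rule or the way in which times are attached to blocks. To our knowledge, the case where both are left free has not been studied.

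Section 2 states the classification and proves necessity, which is elementary. The main work is the construction in Section 3. It borrows three familiar devices: averaging over shifted grids (Scott, 1985), the splitting of Poisson–Dirichlet frequencies (Pitman, 2002), and positive quadrature (Tchakaloff, 1957).

### 1.2 Regular survival processes

A *survival process* is an infinite exchangeable sequence $T_1,T_2,\ldots$ in $[0,\infty)$. It is iid given a random distribution $P$. Equality of times defines the *tie partition*, and ordering its blocks by time gives the *partial ranking*.

Let $d=(d_1,\ldots,d_k)$ be a composition of $|d|=\sum d_j$, and let $t_1<\cdots<t_k$. Write $t^d$ for the vector in which $t_j$ is repeated $d_j$ times, and put $\gamma(d)=\prod_j\Gamma(d_j)$. When it exists, $f(t;d)$ denotes the Lebesgue density, in $t$, of the event $(T_1,\ldots,T_{|d|})=t^d$.

**Definition 1.1.** A survival process is *regular* if, for each $n$, the law of $(T_1,\ldots,T_n)$ restricted to untied vectors has a density that extends to a positive continuous function $G_n$ on $[0,\infty)^n$.

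It has *continuous predictions* if, for each $n$, the conditional law of $T_{n+1}$ has a version $K_n(t,\cdot)$ that is weakly continuous in $t\in[0,\infty)^n$. The predictions are *smooth* if, in addition, $G_n$ and $t\mapsto\int\phi(y)K_n(t,dy)$ are $C^\infty$ for every smooth $\phi$ of compact support.

Regularity places no condition on tied samples. Every Markov survival process is regular, except the one in which all particles fail together.

## 2 Rankings with continuous predictions

### 2.1 Splitting rules and frequencies

A consistent splitting rule is determined by its characteristic index
$$\zeta_n=cn+\int_{(0,1]}\{1-(1-u)^n\}\,\varpi(du),\qquad c\ge0,\quad \int u\,\varpi(du)<\infty .$$
Here $c$ is the erosion coefficient and $\varpi$ is the dislocation measure. The variable $u$ is the fraction of the risk set that fails; Dempsey and McCullagh use $1-u$. The Markov survival process is directed by
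$$P(t,\infty)=e^{-ct}\prod_{(s,u):\,s\le t}(1-u),\tag{2.1}$$
where the points $(s,u)$ form a Poisson process with intensity $ds\,\varpi(du)$ (Gnedin and Pitman, 2005; Dempsey and McCullagh, 2014a). If $c=0$, then $P$ is purely atomic. The harmonic process has $c=0$ and $\varpi(du)\propto u^{-1}(1-u)^{\rho-1}du$.

The law of an exchangeable partition corresponds to the law of its ranked frequencies on the compact space
$$\nabla=\Big\{w_1\ge w_2\ge\cdots\ge0:\ \sum w_i\le1\Big\},$$
with the product topology. The correspondence is a homeomorphism for weak convergence (Kingman, 1978; Pitman, 2006, chapter 2). The frequencies are *proper* if they sum to one almost surely. To *split* an entry $w_i$ is to replace it by two non-negative numbers with sum $w_i$.

### 2.2 The classification

The case $\varpi=0$ is realized by iid exponential times and is set aside.

**Theorem 2.1 (Splitting rules).** *For a consistent splitting rule with $\varpi\ne0$, the following are equivalent.*

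1. *Its partial ranking has the law of the ranking of a regular survival process with continuous predictions.*
2. *The same holds with smooth predictions.*
3. *$c=0$, and the support of $\varpi$ in $[0,1]$ is an interval $[0,u^*]$.*

*In that case, given $n$ and $\epsilon>0$, the process in 2 can be chosen to have the same exponential marginals as the Markov process, and to be within $\epsilon$ of it in total variation for samples of size $n$.*

**Theorem 2.2 (Partitions).** *An exchangeable partition with proper frequencies is the tie partition of a regular survival process with continuous predictions if and only if the support $\Sigma\subset\nabla$ of its frequency law is closed under splitting and re-ranking. The predictions can then be made smooth and the marginals exponential.*

#### 2.2.1 Examples

The gamma rule, the power rule and every beta-splitting rule have no erosion and a positive dislocation density on $(0,1)$. All of them therefore admit smooth predictions. The binomial rule $\zeta_n=1-\alpha^n$ does not, because $\varpi$ is a point mass. Nor does the sum of the harmonic and iid indices, although each summand does.

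The Pitman–Yor partitions with $0\le\alpha<1$ have full support, by their stick-breaking representation, so Theorem 2.2 applies. Partitions with a bounded number of blocks are excluded.

For a more extreme example, fix any $w\in\nabla$ with sum one. Give positive probability to each sequence obtained from $w$ by finitely many splits in rational proportions. The support is closed under splitting, and the number of blocks in a sample differs from that for $w$ by an amount bounded in $n$. Smooth predictions thus allow every rate of growth of the number of blocks that a fixed proper frequency sequence can produce. Taking $w=(1,0,\ldots)$ gives a process with finitely many distinct failure times almost surely.

### 2.3 Density function

The proof of necessity starts by writing the predictions as a reweighted urn of the type studied by Blackwell and MacQueen (1973).

**Lemma 2.3.** *For a regular process with continuous predictions, there is a continuous function $a\ge0$ such that, for all $n$ and $t$,*
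$$K_n(t,dy)=\frac{G_{n+1}(t,y)}{G_n(t)}\Big(dy+\sum_{i=1}^n a(t_i)\,\delta_{t_i}(dy)\Big).\tag{2.2}$$
*Consequently $f(t;d)=G_{|d|}(t^d)\,\gamma(d)\prod_j a(t_j)^{d_j-1}$.*

*Proof.* The measure $\sigma(t,dy)=K_n(t,dy)G_n(t)/G_{n+1}(t,y)$ is vaguely continuous and symmetric in $t$. For almost every $t$, it is Lebesgue measure plus a non-negative measure on the coordinates of $t$. By continuity this holds for every $t$. Let $A(t_i;t)$ be its mass at $t_i$, which is continuous on untied vectors.

By exchangeability, $\sigma(t,dy)\,\sigma((t,y),dz)$ is symmetric in $(y,z)$ for almost every $t$. Compare its restrictions to $\{y=t_i,\ z\notin t\}$ and $\{y\notin t,\ z=t_i\}$. This gives $A(t_i;(t,y))=A(t_i;t)$ almost everywhere, and hence at all untied vectors. Deleting coordinates one at a time shows that $A(t_i;t)$ is a continuous function $a(t_i)$ of $t_i$ alone. Thus (2.2) holds for untied $t$, and by continuity for all $t$. Multiplying the kernels gives the density. ∎

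### 2.4 Seeded series and necessity

Keep the assumptions of Lemma 2.3. Let $Q_{t,t'}$ be the law of the series generated by (2.2) from the seeds $t,t'$. It is exchangeable, and its directing measure is again written $P$. Let $U$ be an independent uniform variable on $(0,1)$.

**Lemma 2.4.** *As $s\downarrow0$, the law of $(P\{t\},P(t,\infty))$ under $Q_{t,t+s}$ converges weakly to the law under $Q_{t,t}$ of*
$$\big(U P\{t\},\ (1-U)P\{t\}+P(t,\infty)\big).$$
*The law of the ranked frequencies converges to their law under $Q_{t,t}$ after $P\{t\}$ is split in proportions $U,1-U$.*

*Proof.* For each of $T_3,\ldots,T_n$, record the label 1 or 2 if it is tied with the corresponding seed, and record its time otherwise. Suppose that the labels occur $i$ and $j$ times, and that the other times are $y$, with multiplicities $d$. The density of this record is
$$\frac{G_n\big(t^{\,i+1},(t+s)^{\,j+1},y^d\big)}{G_2(t,t+s)}\;a(t)^i\,a(t+s)^j\;i!\,j!\;\gamma(d)\prod_l a(y_l)^{d_l-1},$$
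where superscripts inside $G_n$ denote repetition.

Under $Q_{t,t}$ the unlabelled density is this expression at $s=0$, with $(i+j+1)!$ in place of $i!\,j!$. Labelling the particles at $t$ independently with probabilities $U,1-U$ multiplies it by $i!\,j!/(i+j+1)!$. The densities therefore converge pointwise to a probability density, and Scheffé's lemma gives convergence in total variation for each $n$. The first assertion follows from convergence of moments, and the second from Kingman's correspondence. ∎

*Proof of necessity in Theorem 2.2.* For almost every $(t,s)$, the frequencies lie in the closed set $\Sigma$ almost surely under $Q_{t,t+s}$. By Lemma 2.4, so do the split frequencies under $Q_{t,t}$, for almost every $t$. Now integrate over the event $T_1=T_2=t$. Given $P$, each atom has a positive chance of being the location of this tie. Hence, for almost every frequency sequence, almost every split of each entry lies in $\Sigma$. Splitting the $i$th entry in given proportions is jointly continuous in the sequence and the proportions, so $\Sigma$ is closed under all splits. ∎

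*Proof that 1 implies 3 in Theorem 2.1.* Since ties occur, $a$ is positive on some compact interval $I$ of positive length. For almost every $t$ with $a(t)>0$, we have $P\{t\}>0$ almost surely under $Q_{t,t}$. For such $t$, Lemma 2.4 gives $Q_{t,t+s}(P\{t\}=0)\to0$.

Let $P^c$ be the diffuse part of $P$, and cut $I$ into $N$ intervals of length $h$. The Cauchy–Schwarz inequality and dominated convergence give
$$\frac{E\,P^c(I)^2}{2N}\le\int_I\int_0^h G_2(t,t+s)\,Q_{t,t+s}(P\{t\}=0)\,ds\,dt=o(h).$$
Thus $P^c(I)=0$ almost surely. With positive probability, $T_1=T_2<T_3=T_4$ all lie in $I$. The infinite ranking then has two infinite blocks with no singleton between them. By (2.1), this is impossible if $c>0$.

The fraction $u=P\{T_1\}/P[T_1,\infty)$ is a function of the infinite ranking. By (2.1), it lies in the support of $\varpi$, and its law given $T_1=T_2$ is proportional to $u^2\varpi(du)$. Lemma 2.4 shows that, given $T_1=T_2$, the product $Uu$ also lies in the support almost surely. The support therefore contains $[0,u]$ for $\varpi$-almost every $u$. ∎

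### 2.5 Independent clocks

Two processes with the same ranking law can be coupled to have the same ranking. Each is then a random increasing transformation of the other. The next result shows that the transformation in Theorem 2.1 must in general depend on the process.

**Proposition 2.5.** *Let $T$ be a Markov survival process with ties, and let $\tau$ be a strictly increasing random function independent of $T$. If the sequence $\tau(T_i)$ is regular and has continuous predictions, then $T$ is harmonic.*

*Proof.* We know that $c=0$. Given $(T_1,T_2)$, the fraction failing at $T_1$ has law proportional to $u(1-u)\varpi(du)$ if $T_1<T_2$, and to $u^2\varpi(du)$ if $T_1=T_2$. By independence, the same holds given the transformed times. Lemma 2.4 then gives, for some $\rho>0$,
$$u(1-u)\,\varpi(du)=\rho M(u)\,du,\qquad M(u)=\int_{(u,1]}v\,\varpi(dv).$$
Hence $(1-u)M'=-\rho M$, so $M(u)\propto(1-u)^\rho$ and $\varpi$ is harmonic. ∎

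## 3 Construction of the failure times

The aim is to obtain (2.2) with $a=1$. This is done for larger and larger samples on longer and longer time intervals. Each stage repairs the densities near ties approximately, and then removes the error exactly, using a small share of the prescribed law that was held back.

### 3.1 Arrays of densities

The two theorems are treated together. In Theorem 2.1, the *type* of a purely atomic distribution $P$ is its ordered paintbox, the family of intervals $(P[0,s),P[0,s])$, which determines the law of the ranking (Gnedin, 1997). In Theorem 2.2, the type is the sequence of ranked masses. Let $\mu$ be the prescribed law of the type, assumed to satisfy the condition of the theorem. For a finite measure $\Pi$ on purely atomic distributions, $[\Pi]$ denotes the induced measure on types.

The densities of $\Pi$ are given by
$$f(t;d)\,dt=\int\Pi(dP)\sum_{s_1<\cdots<s_k}\ \prod_{j=1}^kP\{s_j\}^{d_j}\,\delta_{s_j}(dt_j).\tag{3.1}$$
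This formula is linear in $\Pi$, and it is also used when $P$ has mass less than one.

Fix $n$ and $L$. An *array* is any family of bounded measurable functions $f(\cdot;d)$, for $1\le|d|\le n$, on ordered times in $[0,L]$. Arrays form a Banach space with norm
$$\|f\|=\max_d\ \|f(\cdot;d)\|_\infty/\gamma(d).$$
An array is *coherent* if $f(t;d)=\gamma(d)G_{|d|}(t^d)$ for continuous symmetric functions $G_1,\ldots,G_n$. We identify a coherent array with these functions.

**Definition 3.1.** A finite measure $\Pi$ on purely atomic probability distributions is *tame* if these distributions are carried by a common bounded interval and, for every $k$:

* the density $f(\cdot;1,\ldots,1)$ with $k$ times exists and is bounded;
* the contribution to this density from tuples containing an atom of mass less than $\eta$ tends to zero in $L^\infty$ as $\eta\to0$.

Since masses are at most one, these bounds pass to every $d$. Finite sums and restrictions of tame measures are tame.

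Unwanted atoms are *parked beyond $L$* as follows. Represent them, in order, by disjoint subintervals of $(0,1)$ whose lengths are their masses. Move each atom to $L+V+Y$, where $Y$ is uniform on its own interval, $V$ is a common uniform variable on $(0,1)$, and all these variables are independent. This preserves order. Given the masses, the untied density with $k$ times is at most one. The part involving atoms smaller than $\eta$ is at most $k$ times their total mass. Thus parking turns any measure on types that is bounded by $\mu$ into a tame measure with zero array on $[0,L]$.

### 3.2 Finite configurations

Let $w=(w_1,\ldots,w_k)$ have positive entries with sum less than one. In Theorem 2.1, call $w$ *admissible* if
$$w_i/(1-w_1-\cdots-w_{i-1})\le u^*\quad\text{for all } i.$$
In Theorem 2.2, call it admissible if its entries occur, with multiplicity, in some element of $\Sigma$.

In both cases, the defining condition holds for every finite subsequence of the masses of $\mu$-almost every type. It is preserved when an entry is reduced or is split into two adjacent entries. Moreover, there is an $s_0>0$ such that every vector with sum less than $s_0$ is admissible.

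For a bounded function $\psi$ on $\{0<t_1<\cdots<t_k\le L\}$, let $e(w,\psi)$ be the array obtained by integrating the configuration $\sum w_i\delta_{t_i}$ against $\psi(t)\,dt$ in (3.1). The next proposition imitates this array using types taken from $\mu$.

**Proposition 3.2.** *Let $w$ be admissible and $\epsilon>0$. There is a probability kernel $\Pi_t$ such that, for every bounded $\psi\ge0$, the measure $\Pi_\psi=\int\psi(t)\Pi_t\,dt$ is tame and has the following properties.*

1. *Its array is within $\epsilon\|\psi\|_\infty$ of $e(w,\psi)$.*
2. *If $\psi$ vanishes unless $\min_i(t_i-t_{i-1})\le h$, where $t_0=0$, then $[\Pi_\psi]\le C(h)\|\psi\|_\infty\,\mu$. Here $C(h)$ is finite, does not depend on $\psi$, and tends to zero as $h\to0$.*

Taking $h=L$ covers every $\psi$. The proof is in Appendix A.

### 3.3 Exact corrections

**Proposition 3.3.** *There are $r>0$ and a coherent array $f^\circ$, whose functions $G_j$ are positive constants, such that every array within distance $r$ of $f^\circ$ is the array of a tame $\Pi$ with $[\Pi]\le\mu$.*

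*Proof.* For each $k\le n$, the monomials $w^d=\prod w_j^{d_j}$, where $d$ has $k$ parts and $|d|\le n$, are linearly independent. Choose admissible vectors of length $k$ for which the matrix $(w^d)$ is invertible, and let $\mathcal W$ collect these vectors over $k$.

For $w$ of length $k$, the array $e(w,\psi)$ equals $w^d\psi$ on compositions with $k$ parts, and vanishes on those with more. By downward induction on $k$, the map
$$\mathcal E:(\psi_w)_{w\in\mathcal W}\longmapsto\sum_w e(w,\psi_w)$$
therefore has a bounded linear right inverse $\mathcal R$.

Next we find a coherent array of this form with all $\psi_w$ positive constants. Put $m_d(w)=\sum\prod_j w_{i_j}^{d_j}$, the sum being over distinct indices. Placing the entries of $w$ at independent uniform times in $[0,L]$ gives the array $L^{-k}m_d(w)$, where $k$ is the number of parts of $d$. This is a positive combination of the arrays $e(w',1)$ over permutations $w'$ of $w$.

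Let $m(w)$ be the vector of the $m_d(w)$, indexed by integer partitions with $1\le|d|\le n$. Let $\mathcal C$ be the convex cone generated by these vectors, for finite $w$ with sum less than $s_0$. Let $W$ be a Poisson–Dirichlet sequence with parameter $L$, multiplied by an independent uniform variable $S$ on $(0,s_0)$. The Ewens sampling formula gives
$$L^{-k}E\,m_d(W)=\gamma(d)\,\frac{E\,S^{|d|}}{L(L+1)\cdots(L+|d|-1)},$$
which is a coherent array $f^\circ$ with positive constant $G_j$.

The vector $E\,m(W)$ is interior to $\mathcal C$. Otherwise some non-zero linear functional $\ell$ would be non-negative on $\mathcal C$ and non-positive at $E\,m(W)$. The function $\ell(m(w))$ is continuous in $\ell^1$, so it would vanish at $W$ almost surely. By stick-breaking, every finite ranked $w$ with sum less than $s_0$ is in the $\ell^1$-support of $W$. Thus $\ell(m(w))$ would vanish for all such $w$, contradicting the linear independence of the monomial symmetric functions.

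We may therefore subtract a small positive multiple of $\sum_{w\in\mathcal W}m(w)$ from $E\,m(W)$ and remain in $\mathcal C$. After adding finitely many admissible vectors to $\mathcal W$, this gives $f^\circ=\mathcal E\psi^\circ$ with every $\psi^\circ_w$ a positive constant. Extend $\mathcal R$ by zero on the new coordinates.

Proposition 3.2, extended linearly to signed $\psi$, provides an operator $\mathcal E'$ arbitrarily close to $\mathcal E$ in norm. Choose it so close that $\|(\mathcal E'\mathcal R)^{-1}\|\le2$. For any array $g$,
$$\psi=\psi^\circ+\mathcal R(\mathcal E'\mathcal R)^{-1}(g-\mathcal E'\psi^\circ)$$
solves $\mathcal E'\psi=g$. If $\|\mathcal E'-\mathcal E\|$ and $\|g-f^\circ\|$ are small enough, then $0\le\psi_w\le2\psi_w^\circ$ for all $w$. So $g$ is the array of a tame measure whose type measure is at most $C\mu$, with $C$ independent of $g$. Divide $f^\circ$ and the radius by $C$. ∎

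### 3.4 Repair near ties

Let $\Pi$ be tame with $[\Pi]=\mu$ and array $f$, and suppose that its distributions are carried by $[0,L-2]$. For $0<v<h<1$, cut $[0,L]$ into cells at the points $v+h\mathbb Z$. Suppose that the coordinates of $t\in[0,L]^j$ occupy the cells $C_1<\cdots<C_p$, with counts $D=(D_1,\ldots,D_p)$. Put
$$G^{h,v}_j(t)=\frac1{\gamma(D)\prod_i|C_i|}\int_{C_1\times\cdots\times C_p}f(s;D)\,ds,\qquad G_j^h=\frac1h\int_0^hG_j^{h,v}\,dv .$$
Nearby vectors occupy the same cells for most $v$, so $G_j^h$ is continuous. These functions define a non-negative coherent array $f^h$ with $\|f^h\|\le\|f\|$, which vanishes if any time exceeds $L-1$.

Three further properties are needed as $h\to0$. First, if $f$ is already coherent up to order $j$ on $[0,L']$, then $G_j^h\to G_j$ uniformly on $[0,L'-\frac12]^j$. Second,
$$f^h(\cdot;d)\to f(\cdot;d)\quad\text{in }L^1,\tag{3.2}$$
because cell averages converge in $L^1$ and two times share a cell on a set of measure $O(h)$. Third, with $G_0^h=1$, uniformly in $t$ and for $j<n$,
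$$G_j^h(t)=\sum_{i=1}^jG_{j+1}^h(t,t_i)+\int_0^{L-1}G_{j+1}^h(t,y)\,dy+O(h).\tag{3.3}$$

To check (3.3), express $f(s;D)$ as the sum of the densities obtained when one more particle joins a block or fails at a new time $y$. Average this identity over $C_1\times\cdots\times C_p$. Increasing $D_i$ by one multiplies $\gamma(D)$ by $D_i$, so the joining terms give the sum in (3.3). The remaining terms agree with the integral over unoccupied cells, and occupied cells contribute $O(h)$.

**Proposition 3.4.** *For each $\epsilon>0$ and all sufficiently small $h$, there is a tame $\Pi'$ with $[\Pi']\le(1+\epsilon)\mu$ whose array is within $\epsilon$ of $f^h$.*

The proof is in Appendix B.

### 3.5 Proof of sufficiency

Fix $\delta\in(0,1)$. We construct tame measures $\Pi_m$ with $[\Pi_m]=\mu$, together with $n_m\uparrow\infty$ and $L_m\uparrow\infty$. The array of $\Pi_m$ of order $n_m$ on $[0,L_m]$ will be coherent, with positive $C^\infty$ functions $G^{(m)}_j$. Start with $n_0=0$, any $L_0\ge2$, and any tame $\Pi_0$ with type law $\mu$, for instance one obtained by parking.

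**The inductive step.** Choose $n=n_{m+1}>n_m$ and $L=L_{m+1}\ge L_m+1$ so that the distributions of $\Pi_m$ are carried by $[0,L-2]$. Let $f$ be its array for this $n$ and $L$, and take $f^\circ,r$ from Proposition 3.3. Choose $\beta>0$ with
$$\beta\,(1+r+2\|f\|+\|f^\circ\|)\le\delta\,2^{-m-2}L^{-n}.\tag{3.4}$$

Take $h$ so small that the errors in (3.2) and (3.3) are at most $\delta2^{-m}$, and so that the following two choices are possible.

* There is a tame $\Pi'$ with $[\Pi']\le(1+\beta)\mu$ and array $f'$ satisfying $\|f'-f^h\|\le\beta r/2$.
* There is a non-negative $C^\infty$ coherent array $H$ with $\|H-f^h\|\le\beta r/2$, such that $H_j=G_j^{(m)}$ on $[0,L_m-1]^j$ for $j\le n_m$.

The first is Proposition 3.4. For the second, approximate $G_j^h$ by a Bernstein polynomial. For $j\le n_m$, join this polynomial to $G_j^{(m)}$ with a smooth symmetric cutoff supported in $[0,L_m-\frac12]^j$, where $G_j^h$ is uniformly close to $G_j^{(m)}$.

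The array $f^\circ+(1-2\beta)(H-f')/\beta$ is within $r$ of $f^\circ$. It is therefore the array of a tame $\Pi''$ with $[\Pi'']\le\mu$. The measure $(1-2\beta)\Pi'+\beta\Pi''$ has type measure at most $(1-2\beta^2)\mu$, and its array is exactly
$$G^{(m+1)}=(1-2\beta)H+\beta f^\circ.$$
Park the unused part of $\mu$ beyond $L$, and add it to obtain $\Pi_{m+1}$.

**The limit.** On $[0,L_m-1]^j$, with $j\le n_m$, each later step multiplies $G_j^{(m)}$ by a factor $1-2\beta$ and adds a positive constant. By (3.4), the limit there is $G_j=AG_j^{(m)}+B$, with constants $A>0$ and $B\ge0$. Hence $G_j$ is symmetric, positive and $C^\infty$ on $[0,\infty)^j$.

Summing (3.4) over step $m$ and all later steps gives, in the notation of step $m$,
$$|G_j-G_j^h|\le\delta\,2^{-m}L^{-n}\quad\text{on }[0,L-1]^j,\quad j\le n.\tag{3.5}$$
Insert this in (3.3) and let $m\to\infty$. For every $t$,
$$G_j(t)=\sum_{i=1}^jG_{j+1}(t,t_i)+\int_0^\infty G_{j+1}(t,y)\,dy .$$
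Thus (2.2) with $a=1$ defines a probability distribution for every $t$. These distributions are vaguely continuous in $t$, hence weakly continuous, and the predictions are smooth. The sequence they generate has densities $\gamma(d)G_{|d|}(t^d)$ for every assignment of particles to the blocks. It is therefore exchangeable and regular.

By (3.2) and (3.5), the probability of each finite partial ranking is the limit of its probabilities under $\Pi_m$. Since $[\Pi_m]=\mu$ for every $m$, the ranking in Theorem 2.1, or the partition in Theorem 2.2, has exactly the prescribed law. Finally, $G_1$ is smooth and positive, so a smooth increasing deterministic change of time makes the marginals exponential and preserves all the other properties.

**Closeness to the Markov process.** Let $\Pi_0$ be given by (2.1), with the atoms after $L_0$ parked beyond $L_0$. It is tame by the last paragraph of Appendix A. Its law for $n$ particles is within $ne^{-\zeta_1L_0}$ of the Markov law. Take $n_1=n$. By (3.2) and (3.5), the constructed law tends to the Markov law in total variation as $L_0\to\infty$ and $\delta\to0$.

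If $h$ is small enough in the first step, $G_1$ also tends to $\zeta_1e^{-\zeta_1t}$ locally uniformly. The final time change then tends to the identity locally in $C^1$. By Scheffé's lemma, its effect on the Markov law tends to zero in total variation, and it does not change the distance between the two laws. This completes both proofs. ∎

## 4 Conclusion

For regular survival processes, continuity of predictions restricts a splitting rule only by excluding erosion alongside ties and gaps in the support of the dislocation measure. Infinite differentiability imposes nothing further. In particular, a gamma or power model can be given smooth predictions without changing any inference based on ranks.

The construction gives no modulus of continuity that is uniform in the sample size, and its densities have no closed form. The harmonic process therefore keeps its practical advantages for rounded data. Partitions with improper frequencies, and partial rankings that are not Markov, have not been classified here.

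## Appendix A. Proof of Proposition 3.2

Let $\delta>0$ be small. The constants $C$ in the array bounds depend only on $w,n,L$.

**Partitions.** Let $B$ be the set of sequences having $k$ entries, at distinct indices, within distance less than $\delta$ of $w_1,\ldots,w_k$. It is open and meets $\Sigma$, so $\mu(B)>0$. To define $\Pi_t$, draw a sequence from $\mu(\cdot\mid B)$ and select such entries by a fixed measurable rule. Put them at $t_1,\ldots,t_k$, and park the others beyond $L$.

The masses are independent of $t$, so $\Pi_\psi$ is tame, and its array is within $C\delta\|\psi\|_\infty$ of $e(w,\psi)$. Also $[\Pi_\psi]\le(\int\psi)\,\mu/\mu(B)$. The set of times in part 2 has volume $O(h)$, which proves that part.

**Rankings.** Here small atoms must stay between their neighbours. Put $u_i=w_i/(1-w_1-\cdots-w_{i-1})$, take $\delta<\min u_i/2$, and let $B_i=(u_i-\delta,u_i+\delta)$. Admissibility gives $\varpi(B_i)>0$.

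Choose $\eta_j\in(0,\delta]$, and then $L=\ell_1>\ell_2>\cdots$ with $\ell_{j+1}\le\ell_j/2$, so that
$$(j+2)\int_{(0,\eta_j]}u\,\varpi(du)\le\frac\delta j\quad(j\ge1),\qquad (j+2)\,\ell_j\,\varpi(\eta_j,1]\le1\quad(j\ge2).$$
Define $\sigma(g)=\sum_j\min(g,\ell_j)$. For $\ell_{j+1}<g\le\ell_j$, put $\eta(g)=\eta_j$. On this interval, $\sigma'(g)=j$ almost everywhere and $\sigma(g)\le(j+2)g$.

Given $t$, let $g_i=t_i-t_{i-1}$, $s_0=0$ and $s_i=s_{i-1}+\sigma(g_i)$. Build a configuration of points $(s,u)$ from the following independent parts:

* a *marked* point at each $s_i$, with $u$ drawn from $\varpi(\cdot\mid B_i)$;
* on each $(s_{i-1},s_i)$, a Poisson process with intensity $ds\,\varpi(du)$ restricted to $u\le\eta(g_i)$;
* after $s_k$, a Poisson process with the unrestricted intensity.

Form the atoms by (2.1). Map each $(s_{i-1},s_i]$ linearly onto $(t_{i-1},t_i]$, and park the later atoms beyond $L$. This defines $\Pi_t$, and the change of times preserves the paintbox.

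The marked points are the first $k$ points with $u>\delta$, so they can be identified from the configuration. In the original Poisson process, the event that the configuration has this form has density
$$q(t)=\prod_{i=1}^k\varpi(B_i)\,\sigma'(g_i)\exp\big\{-\sigma(g_i)\,\varpi(\eta(g_i),1]\big\}$$
in $t$. Its conditional law given $t$ is the one just described. Hence $\int q(t)[\Pi_t]\,dt\le\mu$. The exponential factors are bounded below, $\sigma'\ge1$, and $\sigma'(g)\to\infty$ as $g\to0$. This proves part 2.

An atom has mass at most its fraction $u$. Given $t$, the multivariate Mecke formula therefore bounds each unmarked factor of (3.1) in $[0,L]$ by the density
$$\frac{\sigma(g_i)}{g_i}\int_{(0,\eta(g_i)]}u\,\varpi(du)\le\delta.\tag{A.1}$$
Tuples containing an unmarked atom thus contribute at most $C\delta\|\psi\|_\infty$. The unmarked fractions before $s_k$ have expected sum at most $\delta L$. So the $i$th marked mass differs from $w_i$ by at most $C\delta$ in conditional mean absolute value, uniformly in $t$. This proves part 1.

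The same bounds, with the bound for parking, show that the densities of every order are bounded. An atom of mass less than $\eta$ has mass at most $\min(u,\eta)$. For a marked atom this is at most $\eta$. For an unmarked atom, (A.1) with $\min(u,\eta)$ in place of $u$ tends to zero uniformly in $g_i$: it is at most $\delta/j$ on the $j$th interval, and dominated convergence applies for each fixed $j$. Parked atoms smaller than $\eta$ have total mass at most $\sum_l\min(w'_l,\eta)$, where $w'$ are the frequencies generated by the independent process after $s_k$. The mean of this sum tends to zero. Hence $\Pi_\psi$ is tame. The same argument, with the factor $\int\min(u,\eta)\,\varpi(du)$, applies to the Markov process parked beyond $L_0$. ∎

## Appendix B. Proof of Proposition 3.4

Small constants are chosen in the order $\kappa,\eta,\eta',\vartheta,h$, with $\kappa<1/4$. The constant in $O(h)$ may depend on the earlier choices, but not on $v$. Call an atom *large* if its mass is at least $\eta$, and *small* otherwise. Let $b(\eta)$ bound the contribution of tuples containing a small atom to the densities of order at most $n$. By tameness, we may take $b(\eta)\to0$.

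**Step 1: crowded cells.** Let $\Pi_v$ be the restriction of $\Pi$ to distributions with at most one large atom in each cell. Let $f_v$ be the array of their large atoms. If $t_1,\ldots,t_p$ lie in distinct cells, then
$$0\le f(t;D)-f_v(t;D)\le b(\eta)+O(h).\tag{B.1}$$
Indeed, a discarded distribution with large atoms at these times has either another large atom in one of their cells, or two other large atoms in a common cell. Weight each extra atom by its mass divided by $\eta$, which is at least one. The loss is then bounded by constant multiples of the untied densities of orders $p+1$ and $p+2$, integrated over sets of measure $O(h)$.

**Step 2: splitting the large atoms.** Let $\lambda_1$ be the unit mass at $1$. For $j\ge2$, let
$$\lambda_j(du)=\frac{du_1\cdots du_{j-1}}{u_1\cdots u_j}\quad\text{on }\Big\{\sum u_i=1,\ \min u_i\ge\eta'\Big\}.$$
Under $\Pi_v$, delete the small atoms. Replace a large atom of mass $x$ in a cell $C$ by $\sum_{i=1}^j xu_i\delta_{t_i}$, integrated against the finite measure
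$$\sum_{j=1}^n|C|^{-1}\,dt_1\cdots dt_j\,\lambda_j(du),\qquad t_1<\cdots<t_j\text{ in }C.$$
Taking the product over the large atoms defines a measure $\mathcal I_v$ on finite configurations. The term $j=1$ has mass one.

Consider its array at $(t;d)$. Suppose that the times occupy $C_1,\ldots,C_p$, and that $d^{(i)}$ is the part of $d$ in $C_i$, with sum $D_i$. The leading terms in (3.1) are those in which every fragment in these cells is selected and no other atom is split. They contribute
$$\Big(\text{average of }f_v(\cdot;D)\text{ over }\prod_iC_i\Big)\times\prod_{i=1}^p\int u^{d^{(i)}}\lambda_{j_i}(du),$$
where $j_i$ is the number of parts of $d^{(i)}$ and $u^{d^{(i)}}$ is the corresponding monomial. By the Dirichlet integral, the product tends to $\gamma(d)/\gamma(D)$ as $\eta'\to0$.

Every other term has at least one additional integration over a cell. There are at most $1/\eta$ large atoms, so these terms total $O(h)$. By (B.1), the array of $\mathcal I_v$, averaged over $v$, can therefore be made arbitrarily close to $f^h$ by the successive choices of $\eta,\eta',h$.

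Write $\mathcal I_v=\mathcal I_v^0+\mathcal I_v^1$, where $\mathcal I_v^0$ is the part in which no atom is split and the first cell is empty. It remains to imitate the two parts using types from $\mu$.

**Step 3: the part $\mathcal I^0_v$.** Take the distributions under $\Pi_v$ that have no large atom in the first cell. In each cell with endpoints $l<l'$, move the atoms as follows.

* Move the large atom, if there is one, to an independent uniform point in the central fraction $1-2\kappa$ of the cell.
* Move the small atoms before it by $s\mapsto l+\kappa(s-l)$. Use this map for all atoms if there is no large one.
* Move the small atoms after it by $s\mapsto l'-\kappa(l'-s)$.

Order and masses are preserved, so the type measure is at most $\mu$.

Each of the three moves sends Lebesgue measure to a measure with density at most $1/\kappa$. Bounds on densities with $k$ times therefore increase by a factor of at most $(3/\kappa)^k$. Thus the new measure is tame, uniformly in $v$, and tuples with a small atom contribute at most $(3/\kappa)^nb(\eta)$ to its array.

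Tuples of large atoms contribute the array of $\mathcal I_v^0$ multiplied by
$$(1-2\kappa)^{-k}\,\mathbf 1\{\text{every }t_j\text{ is in the central part of its cell}\}.$$
The array of $\mathcal I_v^0$ has norm at most $\|f\|$, and it involves only cells of full length $h$. A given time is within $\kappa h$ of a grid point for a fraction $2\kappa$ of the shifts. After averaging over $v$, the error in this step is therefore at most
$$C_n\kappa\|f\|+(3/\kappa)^nb(\eta),$$
which is small by the choice of $\kappa$ and then $\eta$.

**Step 4: the part $\mathcal I^1_v$.** Each configuration has at most $n/\eta$ atoms, each of mass at least $\eta\eta'$. Its times satisfy $\min_i(t_i-t_{i-1})\le h$, with $t_0=0$. The location density of $p$ large atoms under $\Pi$ is at most $\eta^{-p}f(\cdot;1,\ldots,1)$. Hence, for each number of fragments, the joint density of the times is bounded by a constant $M$ independent of $h$ and $v$.

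Take $\vartheta<\eta\eta'$, and replace each mass by the largest multiple of $\vartheta$ strictly below it. This changes the array by at most $CM\vartheta$, with $C$ depending on $n,L,\eta$. The resulting vectors are admissible, by Section 3.2, and they belong to a finite set independent of $h$ and $v$. After averaging over $v$, the array is a finite sum $\sum_we(w,\psi_w)$. Here $0\le\psi_w\le M$, and $\psi_w$ vanishes unless some gap is at most $h$.

For each $w$, fix a kernel from Proposition 3.2, accurate enough that the total array error is small. These kernels do not depend on $h$. The sum of the corresponding tame measures has type measure at most $M\sum_wC_w(h)\,\mu$, which is at most $\epsilon\mu$ for small $h$. Add this sum to the average over $v$ of the measures in Step 3 to obtain $\Pi'$. ∎
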